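# Which Devices Keep Optimal Power Flow in Direct Current Networks Convex?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In a direct current (DC) network of ohmic lines and constant-power devices, optimal power flow (OPF) without voltage upper bounds has an exact convex relaxation. We determine which other devices can be added, among all continuous voltage-dependent devices with a mild growth bound. Suppose the power drawn at each terminal is convex in the squared voltages and nonincreasing in the voltages of the other terminals. Then the relaxation remains convex and exact. Every other device makes OPF with linear costs NP-hard to approximate on mesh networks. Examples are constant-current loads, power–voltage droop, and every non-ohmic passive line law within the growth bound. For ZIP loads, we also give an a priori condition, sharp up to a factor of 4.2, under which a semidefinite relaxation is exact.**

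## I. Introduction

The optimal power flow (OPF) problem chooses power injections that minimize cost subject to the physics of the network. It is nonconvex, and NP-hard for alternating current (AC) networks [10], [11]. Direct current (DC) networks are better behaved. Gan and Low proved that, on any topology, a second-order cone programming (SOCP) relaxation is exact when voltages have no upper bounds [1].

Their model has two kinds of components: ohmic lines, and devices whose power does not depend on voltage. A real DC microgrid also has constant-current loads, droop-controlled sources, diodes, and conductors that heat up.

The argument of [1] uses two features of an ohmic line. The power entering it at either end is convex in the squared voltages. Also, raising the voltage at one end lowers the power entering at the other, which lets slack in the relaxation travel to the swing bus. A device lacking either feature breaks the proof, but a better change of variables or a stronger relaxation might still handle it. We ask whether this ever happens for all networks, and show that it does not unless P = NP.

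### Summary

We study OPF without voltage upper bounds in mesh DC networks that contain ohmic lines and voltage-dependent devices. There are three results.

First, *every continuous device type with a mild growth bound either preserves the exact convex relaxation or makes OPF NP-hard to approximate* (Theorems 1 and 2). The first alternative is a direct extension of [1], and the second is our main result. Hardness persists when each device is arbitrarily small relative to the strength of the grid at its terminals.

Second, *among passive line laws of at most linear growth, only Ohm's law is on the convex side* (Corollary 1). We also classify the common load and droop models.

Third, *for ZIP loads, a semidefinite programming (SDP) relaxation is exact under an explicit condition that places no limit on constant-power demand* (Theorem 3). The condition contains a logarithm that cannot be removed, and its constant is within a factor of 4.2 of the best possible.

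## II. The optimal power flow problem

### A. Power flow model

Let $\mathcal N=\{0,\dots,n\}$ be the set of buses, with swing bus $0$, and let $\mathcal N^+=\mathcal N\setminus\{0\}$. We write $i\sim j$ if an ohmic line of conductance $y_{ij}$ joins $i$ and $j$. Let $L$ be the Laplacian of these lines with row and column $0$ deleted. Then $R_i:=(L^{-1})_{ii}$ is the effective resistance between bus $i$ and the swing bus.

A *device type* with $k$ terminals is a continuous map $h:(0,\infty)^k\to\mathbb R^k$. A *device* consists of a type $h$, a rating $a>0$, and $k$ distinct terminal buses in $\mathcal N^+$. At terminal voltages $U$, it draws power $a\,h_l(U)$ from its $l$-th terminal. The controllable injection $p_i$ at bus $i$ must equal

$$F_i(V):=V_i\sum_{j:\,j\sim i}y_{ij}(V_i-V_j)+(\text{power drawn by devices at } i).$$

### B. The OPF problem

$$\begin{aligned}\textbf{OPF:}\quad\min\ &\sum_{i\in\mathcal N}f_i(p_i)\\ \text{s.t. }\ &p_i=F_i(V), && i\in\mathcal N;\\ &\underline p_i\le p_i\le\overline p_i,\quad V_i\ge\underline V_i, && i\in\mathcal N^+.\end{aligned}$$

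We assume the following.

- **A1** The ohmic lines form a connected graph, and $y_{ij}>0$.
- **A2** $V_0>0$ is fixed, $\underline V_i>0$, and the injection bounds are finite.
- **A3** Each $f_i$ is continuous, and $f_0$ is strictly increasing.
- **A4** For each type $h$ and each $\epsilon>0$, there is $C$ such that $h_l(U)\ge-C\|U\|^2$ for all $l$, and $\sum_lh_l(U)\ge-C\|U\|$, on $[\epsilon,\infty)^k$.

Assumption A4 says that no terminal delivers more than quadratic power, and that internal sources supply bounded current.

Let **CR** be the relaxation that replaces $p_i=F_i(V)$ by $p_i\ge F_i(V)$ for all $i\in\mathcal N$, written in the variables $v_i=V_i^2$. It is *exact* if these inequalities are tight at each of its optimal solutions.

**Definition 1** *A type $h$ is admissible on an open interval $J\subseteq(0,\infty)$ if, for terminal voltages in $J^k$,*

- **C1** *each $h_l$ is a convex function of $(U_1^2,\dots,U_k^2)$;*
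- **C2** *each $h_l$ is nonincreasing in $U_m$ for every $m\ne l$.*

*It is admissible if this holds for $J=(0,\infty)$.*

### C. Related work

The starting point is the following result.

**Proposition 1 ([1])** *In a network without devices and without voltage upper bounds, the SOCP relaxation is exact if $f_0$ is strictly increasing. If it is also convex, it has at most one solution.*

Other exactness conditions for the same model drop the injection lower bounds [3], [16], or use uniform voltage upper bounds and nonpositive injection lower bounds [2], [4]. Convexity of the set of feasible constant-power demands is studied in [5].

In conic OPF, voltage-dependent loads have been approximated [6], [7] or relaxed by further cones [8]. DC power flow solvers for ZIP loads appear in [9]. The hardness results that we know of rely on AC physics [10], [11] or on on/off loads [12]. We know of no earlier classification of devices. The form of ours is borrowed from maximal tractable classes in constraint satisfaction [13].

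## III. A dichotomy

**Theorem 1** *Assume A1–A4 and that all device types are admissible. If CR is feasible, then it has an optimal solution, it is exact, and it has the same optimal solutions as OPF. If the $f_i$ are convex, then CR is a convex program and its solution is unique.*

The proof, in Appendix A, follows [1]. The next theorem shows that neither C1 nor C2 can be weakened.

**Theorem 2** *Let $h$ satisfy A4 and fail to be admissible on an open interval $J$, and let $\varepsilon>0$. There are $\gamma>0$ and a finite set $Q$ of rational numbers such that it is NP-hard to approximate the optimal value of OPF within additive error $\gamma n$. This holds for instances that satisfy A1–A3 and in which*

1. *all devices have type $h$, all costs are $f_i(p_i)=c_ip_i$ with $c_i>0$, and all numerical data lie in $Q$;*
2. *$aR_i\le\varepsilon$ for every device of rating $a$ and each of its terminals $i$;*
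3. *$V_0$ and all $\underline V_i$ lie in $J$, and some feasible point with all voltages in $J$ is within $\gamma n$ of optimal.*

Theorem 2 is proved in Section III-A. It needs neither smoothness nor computability of $h$. Together, the two theorems classify every catalog of device types that satisfy A4.

A twice differentiable one-terminal type is admissible on $J$ exactly when $Vh''(V)\ge h'(V)$ on $J$. This, and the fact that a maximum of convex functions is convex, gives the one-terminal rows of the following table, where $E,I>0$.

| Device | Power drawn | OPF |
|---|---|---|
| ZIP load, $z,a,q\ge0$ | $zV^2+aV+q$ | convex if $a=0$, otherwise NP-hard |
| Exponential load | $V^\alpha$ | NP-hard if $0<\alpha<2$, otherwise convex |
| Current droop with current limit | $V\max(V-E,-I)$ | convex |
| Current droop with blocking diode | $V\min(V-E,0)$ | NP-hard |
| Power droop on $V$ | $V-E$ | NP-hard |
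| Power droop on $V^2$ | $V^2-E^2$ | convex |
| Power droop on a remote $V^2$ | $(U_2^2-E^2,\ 0)$ | NP-hard (C2 fails) |

A line that carries current $g(U_1-U_2)$ is a two-terminal device.

**Corollary 1** *Let $g$ be continuous, with $xg(x)\ge0$ and $|g(x)|\le C(1+|x|)$. The type*
$$h(U)=\big(U_1\,g(U_1-U_2),\ -U_2\,g(U_1-U_2)\big)$$
*is admissible on $J$ if and only if $g$ is linear on $J-J$. Hence allowing lines with any one nonlinear law of this kind, alongside ohmic lines, makes OPF NP-hard.*

The corollary is proved in Appendix B.

### A. Proof of Theorem 2

We first build a switch with two operating points, allowing ourselves voltage upper bounds and arbitrary cost terms linear in $V_i^2$. We then simulate both liberties with ohmic lines. Finally we wire the switches into a vertex cover instance.

We call $c_i$ the *price* at bus $i$. A bus is *free* if its injection is unconstrained, and *passive* if $p_i=0$. Infinite injection bounds are removed at the end.

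A *core* is a network, not necessarily connected, with rational data and one device of type $h$. Its buses other than $0$ are free or passive and have positive prices. The swing voltage and all voltage lower bounds lie in $J$. Each free bus $i$ also carries a rational number $\mu_i$ and a rational interval $[\alpha_i,\beta_i]\subset J$, possibly a point, with $\alpha_i=\underline V_i$. One free bus $b$ is the *port*.

Let $\mathcal X$ be the set of voltage vectors that satisfy the lower bounds and have $F_i=0$ at passive buses. Let $\mathcal X_\square\subseteq\mathcal X$ be the subset on which $V_i\le\beta_i$ at all free buses. We require that

- (a) on $\mathcal X$, passive voltages are at most a constant times the largest free voltage;
- (b) on $\mathcal X_\square$, all voltages lie in $J$.

The *profile* of the core is
$$\psi(x):=\min\{\Psi(V):V\in\mathcal X_\square,\ V_b=x\},\qquad \Psi(V):=\sum_{i\text{ free}}\big(c_iF_i(V)-\mu_iV_i^2\big).$$

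The following three lemmas are proved in Appendices C–E.

**Lemma 1** *There is a core whose profile is finite and continuous on $[\alpha_b,\beta_b]$ but is not a convex function of $x^2$. Any passive terminal $i$ has $aR_i\le\varepsilon$.*

**Lemma 2** *After shrinking $[\alpha_b,\beta_b]$ and changing $\mu_b$, there is a rational $\theta\in(\alpha_b,\beta_b)$ such that*
$$\psi^-:=\min\psi\ <\ \psi^+:=\min_{x\ge\theta}\psi(x),$$
*and the two minima are attained at points $x^-,x^+$ with $x^-+x^+\ge2\theta$.*

**Lemma 3** *For every $\eta>0$, this core extends to a connected network, called a cell, with rational data, positive prices, and objective $\sum c_ip_i$. The cell has no voltage upper bounds, its voltage lower bounds lie in $J$, its port is free, and $aR_i\le\varepsilon$ at every terminal. For some rational $\Gamma$:*

1. *every feasible point costs at least $\Gamma+\psi^--\eta$, and at least $\Gamma+\psi^+-\eta$ if $V_b\ge\theta$;*
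2. *for each sign, some feasible point has $V_b=x^\pm$, all voltages in $J$, and cost at most $\Gamma+\psi^\pm+\eta$.*

The key to Lemma 3 is an identity. With linear costs, a line $i\sim j$ contributes to the objective
$$y_{ij}(c_iV_i-c_jV_j)(V_i-V_j)=y_{ij}\frac{c_i-c_j}{2}(V_i^2-V_j^2)+y_{ij}\frac{c_i+c_j}{2}(V_i-V_j)^2.$$
Call a path a *ladder of strength $K$* if each price along it is at least twice the previous one, and the line between prices $c<c'$ has conductance $2K/(c'-c)$. A ladder with voltages $u_0,\dots,u_M$ contributes
$$K(u_M^2-u_0^2)+K\sum_{m=1}^M\omega_m(u_m-u_{m-1})^2,\tag{1}$$
where $1<\omega_m\le3$, and $\omega_m=3$ if the price exactly doubles. For equally spaced voltages the second term is $O(K/M)$. A long ladder therefore realizes a cost that is almost linear in the squared voltages.

We now combine the lemmas. There is $\delta_0>0$ such that it is NP-hard to approximate the vertex cover number $\tau$ of a cubic graph on $\nu$ vertices within additive error $\delta_0\nu$ [14]. Take $\eta=\delta_0(\psi^+-\psi^-)/10$ in Lemma 3.

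Given a cubic graph, take one cell per vertex, all sharing the swing bus. For each edge, add a passive bus with price $1$ and voltage lower bound $\theta$. Join it to the two corresponding ports by lines of conductance $y$. If the port voltages are $x$ and $x'$, its voltage is $(x+x')/2$. It therefore imposes $x+x'\ge2\theta$ and adds the cost $c_by(x-x')^2/2\ge0$.

At any feasible point, the ports with voltage at least $\theta$ form a vertex cover. The cost is thus at least
$$\nu(\Gamma+\psi^--\eta)+(\psi^+-\psi^-)\tau.$$
Conversely, use $x^+$ on a minimum cover and $x^-$ elsewhere. This point is feasible and has all voltages in $J$. For a small enough constant $y$, it costs at most
$$\nu(\Gamma+\psi^-+2\eta)+(\psi^+-\psi^-)\tau.$$
Since the graph is cubic, the injections of such points on $\mathcal N^+$ are bounded by a constant. We may therefore make all injection bounds finite without affecting either estimate.

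The ratio $n/\nu$ is a constant, so define $\gamma$ by $\gamma n=3\eta\nu$. Properties 1–3 then hold. An estimate of the optimal value within $\gamma n$ determines $\tau$ within $5\eta\nu/(\psi^+-\psi^-)=\delta_0\nu/2$. Replacing $\psi^\pm$ by fixed, sufficiently close rational numbers adds at most another $\delta_0\nu/2$. The cell does not depend on the graph, so the reduction runs in polynomial time. This proves Theorem 2.

## IV. A sufficient condition for ZIP loads

The hard instances have widely spread conductances. For the most common inadmissible device, we now quantify how much spread is harmless.

Suppose each bus $i\in\mathcal N^+$ has a load that draws $z_iV_i^2+a_iV_i$, with $z_i,a_i\ge0$, and that there are no other devices. The constant-power part of the ZIP load is absorbed in $p_i$. Set $z_0=a_0=0$ and
$$P_i(W):=\sum_{j:\,j\sim i}y_{ij}(W_{ii}-W_{ij})+z_iW_{ii}+a_iW_{0i}/V_0,$$
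and consider
$$\begin{aligned}\textbf{SDP:}\quad\min\ &\sum_{i\in\mathcal N}f_i(p_i)\\ \text{s.t. }\ &W\succeq0,\quad W_{00}=V_0^2,\quad p_i\ge P_i(W), && i\in\mathcal N;\\ &\underline p_i\le p_i\le\overline p_i,\quad W_{0i}\ge V_0\underline V_i, && i\in\mathcal N^+.\end{aligned}$$
SDP is *exact* if every optimal solution has $\operatorname{rank}W=1$ and $p_i=P_i(W)$ for all $i$. In that case $V_i=W_{0i}/V_0$ solves OPF.

Let $Y$ be the sum of all line conductances. Define
$$V_-:=\min\{V_0,\min_i\underline V_i\},\qquad V_+^2:=V_0^2+2\max\{0,\max_i(L^{-1}\overline p)_i\},\qquad r:=V_+/V_-,$$
$$\rho:=\frac{r^2}{V_-}\sum_{k\in\mathcal N^+}(a_k+2z_kV_-)\,R_k\,\big[3+\ln(1+4r^2R_kY)\big].$$

**Theorem 3** *Assume A1–A3. If $\rho<1$, then SDP is exact.*

The theorem is proved in Appendix F. It allows any topology, binding voltage lower bounds, and arbitrarily heavy constant-power demand. Generation enters only through $r$.

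For example, take a feeder of 100 equal lines in series, with $z=0$, $V_-=0.95$ and $V_+\le1.05$. Here $\sum_ka_kR_k$ is the voltage drop that the constant-current loads alone would cause at the far end. If that drop is at most $0.05$, then $\rho<0.89$.

**Proposition 2** *For every integer $M\ge8$, there is a path network with positive linear costs and one constant-current load, at bus $M$, for which SDP is not exact. These networks satisfy $a_MR_M\le6/(M-3)$ and $\limsup_{M\to\infty}\rho\le6\ln2<4.2$.*

The proposition is proved in Appendix G. It shows that the logarithm in $\rho$ cannot be dropped, and that the threshold $1$ cannot be raised to $4.2$.

## V. Conclusion

For mesh DC networks without voltage upper bounds, and continuous devices satisfying A4, conditions C1 and C2 separate an exact convex relaxation from NP-hardness. Constant-current loads fall on the hard side, but an SDP handles them when $\rho<1$.

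Our reduction uses cycles and unequal prices. We do not know whether the same classification holds for radial networks, or for loss minimization alone.

## Appendix

### A. Proof of Theorem 1

Summing the constraints of CR over $\mathcal N^+$ and using A4 gives $\sum_i\overline p_i\ge V^TLV-O(\|V\|)$. Since $L\succ0$, the feasible voltages form a compact set. By A3 we may take $p_0=F_0(V)$, so the minimum is attained.

Suppose some optimal solution has $p_i>F_i(V)$. Choose the solution and $i$ so that $i$ is as close as possible to bus $0$ in the graph of lines. If $i=0$, lowering $p_0$ lowers the cost, which is impossible. Otherwise raise $V_i$ slightly, keeping all injections fixed. The constraint at $i$ still holds. By C2 no other $F_j$ increases, and $F_j$ strictly decreases for every $j\sim i$. The new point is optimal and has slack closer to bus $0$, a contradiction. So CR is exact. Since it relaxes OPF, the two have the same optimal solutions.

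Each $F_i$ is a sum of terms $y_{ij}(v_i-\sqrt{v_iv_j})$ and device terms, all convex in $v$ by C1. Hence CR is convex when the costs are. In that case, let $v$ and $v'$ belong to two optimal solutions. Their midpoint is optimal, hence tight, so every one of these convex terms satisfies the midpoint inequality with equality. For $-\sqrt{v_iv_j}$ this means $v_i/v_i'=v_j/v_j'$. Connectivity and $v_0=v_0'$ give $v=v'$, and the injections then agree too. ∎

### B. Proof of Corollary 1

The hypotheses on $g$ imply A4. If $g$ is linear on $J-J$, then $h$ is an ohmic line (or zero) on $J^2$, and is admissible there.

Conversely, assume C1. Fix $U\in J^2$ with $x=U_1-U_2\ne0$. Along the ray $t\mapsto(tU_1^2,tU_2^2)$ we have
$$h_1=U_1\sqrt t\,g(\sqrt t\,x),\qquad h_2=-U_2\sqrt t\,g(\sqrt t\,x).$$
Both are convex in $t$ near $1$, so both are affine. Thus $xg(x)$ is locally an affine function of $x^2$, and hence globally so on each half of $(J-J)\setminus\{0\}$. Continuity at $0$ gives $g(x)=y_+x$ for $x>0$ and $g(x)=y_-x$ for $x<0$.

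At $U_1=U_2$, convexity of $h_1$ in $U_2^2$ requires $y_+\ge y_-$. Convexity of $h_2$ in $U_1^2$ requires $y_-\ge y_+$. So $g$ is linear on $J-J$, and Theorem 2 gives the last claim. ∎

### C. Proof of Lemma 1

*Case 1: C1 fails, say for $h_1$.* Take one device of rating $1$ on $k$ free buses, with no lines. Let $c_1=1$ and $c_l=\delta$ for $l\ne1$. For small rational $\delta>0$, the function $H(v)=\sum_lc_lh_l(\sqrt v)$ is nonconvex on some box $\prod_l[\alpha_l^2,\beta_l^2]$ with rational $\alpha_l\le\beta_l$ in $J$.

Choose such a box with the fewest nondegenerate sides, and let the port $b$ index one of those sides. Write $v=(v_b,v')$. By minimality, $H(v_b,\cdot)$ is convex whenever $\sqrt{v_b}$ is rational, and by continuity for every $v_b$. For rational vectors $\mu'$, define the continuous functions
$$\varphi_{\mu'}(v_b)=\min_{v'}\big(H(v_b,v')-\mu'\cdot v'\big),$$
where $v'$ ranges over the box. Convex duality on each slice gives
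$$H(v_b,v')=\sup_{\mu'}\big(\varphi_{\mu'}(v_b)+\mu'\cdot v'\big).$$
If every $\varphi_{\mu'}$ were convex, then $H$ would be convex. So some $\varphi_{\mu'}$ is not. Use this $\mu'$, with $\mu_b=0$ and any rational $V_0\in J$. The profile is $\varphi_{\mu'}(x^2)$, and (a) and (b) are trivial.

*Case 2: C1 holds and C2 fails, say for $h_1$ and $U_2$.* By continuity, we can fix rational $U_l\in J$ for $l\ne2$ such that $h_1$, as a function $\chi$ of its second argument, is not nonincreasing on $J$. Since $\chi$ is convex in the square of its argument, it has a right derivative $\sigma>0$ at some rational $V_0\in J$. Take this as the swing voltage, and pick rational $\underline V_2<V_0<\beta_b$ in $J$.

Let $\delta\in(0,1)$ and the rating $a$ be small rationals, and build the core as follows.

- Each terminal $l\ne2$ is free, with interval $\{U_l\}$.
- The port $b$ is a new free bus, with interval $[V_0,\beta_b]$.
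- Terminal $2$ is passive. It is joined to bus $0$ with conductance $1-\delta$, and to $b$ with conductance $\delta$.
- The prices are $c_1=1/(a\delta)$ and $\delta$ elsewhere, and all $\mu_i$ are zero.

The equation $F_2=0$ reads
$$V_2-V_0-\delta(V_b-V_0)=-a\,h_2/V_2.\tag{2}$$
By A4, it implies $V_2^2\le V_2(V_0+V_b)+aC\sum_{l=1}^kV_l^2$. This gives (a) once $aC\le1/2$, with a constant independent of $a$. So $V_2$ and $h_2$ are bounded on $\mathcal X_\square$, uniformly in $a$, and there
$$V_2=V_0+\delta(V_b-V_0)+O(a).$$
For small $a$ this lies in $(\underline V_2,\beta_b)$, which gives (b).

By C1, $h_2$ is Lipschitz on compact subsets of $J^k$. So for small $a$, equation (2) has exactly one root in $[\underline V_2,\beta_b]$ for each $V_b\in[V_0,\beta_b]$, and the root is continuous in $V_b$. The profile is therefore finite and continuous, and
$$\psi(x)=\chi(V_2)/\delta+O(\delta)=\chi(V_0)/\delta+\sigma(x-V_0)+o(1).$$
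The error is uniformly as small as we like if first $\delta$ and then $a$ is taken small. Since $\sigma x$ is strictly concave in $x^2$, the profile is not convex in $x^2$. Finally, $aR_2\le a/(1-\delta)\le\varepsilon$ for small $a$. ∎

### D. Proof of Lemma 2

Since $\psi$ is continuous and not convex in $x^2$, there are $x_0<x_1$ and an affine function $\phi$ of $x^2$ such that $\psi-\phi$ vanishes at $x_0$ and $x_1$ and is positive between them. Let $m=(x_0+x_1)/2$, and pick a rational $\theta\in(x_0,(x_0+m)/2)$. Let $\kappa=\min_{[\theta,m]}(\psi-\phi)>0$.

Put $\tilde\psi=\psi-\phi+t(x^2-x_0^2)$, where $0<t<\kappa/(x_1^2-x_0^2)$ is chosen so that the coefficient of $x^2$ in $\tilde\psi-\psi$ is rational. Up to an additive constant, $\tilde\psi$ is the profile for a new value of $\mu_b$. It satisfies
$$\tilde\psi(x_0)<\min_{[\theta,x_1]}\tilde\psi,\qquad\tilde\psi(x_1)<\min_{[\theta,m]}\tilde\psi.$$
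Both inequalities persist when $x_0$ and $x_1$ on the left are replaced by nearby rationals $\alpha_b\ge x_0$ and $\beta_b\le x_1$. On $[\alpha_b,\beta_b]$, the first gives $\psi^-<\psi^+$ and the second gives $x^+>m$. Hence $x^-+x^+>x_0+m>2\theta$. ∎

### E. Proof of Lemma 3

Take a rational $K>\max_i|\mu_i|$, an integer $M$, and a rational swing price $0<c_0\le2^{-M}\min_ic_i$. Attach two ladders of $M$ lines to each free bus $i$ of the core.

- The first has strength $K-\mu_i$ and runs from bus $0$ to bus $i$, with prices $c_0,2^{1-M}c_i,\dots,c_i/2,c_i$. Its inner buses are free.
- The second has strength $K$ and starts at $i$, with prices $c_i,2c_i,\dots,2^Mc_i$. Its $M$ new buses have the constraint $p\ge0$, and the last one has voltage lower bound $\beta_i$.

All other new buses have voltage lower bound $\min(V_0,\alpha_i)$. The upper bounds $\beta_i$ and the terms $-\mu_iV_i^2$ are not part of the cell.

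The first ladder has resistance at most $c_i/(2(K-\mu_i))$. So $aR_i\le\varepsilon$ at every free terminal when $K$ is large.

*Lower bound.* By (1), the first ladder contributes at least $(K-\mu_i)(V_i^2-V_0^2)$, and the second at least $K(\beta_i^2-V_i^2)$.

The second ladder's contribution is also nonnegative. To see this, let $P$ be the power that enters it at bus $i$, and let $p_{(m)}\ge0$ be the injections of its new buses. Its contribution is
$$c_iP+\sum_m2^mc_ip_{(m)}\ \ge\ c_i\Big(P+\sum_mp_{(m)}\Big)\ \ge\ 0,$$
because the last bracket is the power lost in the ladder.

Write $(s)^+=\max(s,0)$. The two ladders together contribute at least
$$\Gamma_i-\mu_iV_i^2+K(V_i^2-\beta_i^2)^+,\qquad\Gamma_i:=K\beta_i^2-(K-\mu_i)V_0^2.$$
Let $\Gamma=\sum_i\Gamma_i$, and let $F_0$ refer to the core alone. A feasible point of the cell with core voltages $V\in\mathcal X$ costs at least
$$\Gamma+\Psi(V)+c_0F_0(V)+K\sum_{i\text{ free}}(V_i^2-\beta_i^2)^+.\tag{3}$$

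By A4 and (a), $\Psi+c_0F_0\ge-C'\sum_{i\text{ free}}V_i^2$ on $\mathcal X$ for all $c_0\le1$, with $C'$ independent of $K$, $M$ and $c_0$. Suppose that, along a sequence with $K\to\infty$ and $c_0\to0$, some $V\in\mathcal X$ makes (3) smaller than $\Gamma+\psi^--\eta$. These points are bounded, and their excess over the $\beta_i$ tends to zero. They therefore have a limit point in $\mathcal X_\square$ with $\Psi\le\psi^--\eta$, which is impossible. The same argument applies to $\psi^+$ on the closed set $\{V_b\ge\theta\}$. Hence claim 1 holds for all large $K$ and small $c_0$, whatever $M$ is.

*Upper bound.* Fix such a $K$. Take a point of $\mathcal X_\square$ that attains $\psi^\pm$ with $V_b=x^\pm$. Space the voltages equally along each ladder, ending the second one at $\beta_i$. All voltages then lie in $J$ and satisfy their lower bounds.

Along the second ladder, the voltage steps are equal and nonnegative while the conductances decrease. Its new buses therefore inject nonnegative power, and the point is feasible. By (1), it costs $\Gamma+\psi^\pm+O(K/M)+O(c_0)$. Choosing $M$ large and then $c_0$ small proves claim 2. ∎

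### F. Proof of Theorem 3

The proof uses the ground-state substitution and a logarithmic test function, both standard tools for Hardy-type inequalities; see [15] for the former on graphs.

For feasible $W$, put $V_i=W_{0i}/V_0$ and $X=W-VV^T$. Then $X\succeq0$, and its row $0$ vanishes. Since $W_{ij}\le(W_{ii}+W_{jj})/2$, we have
$$2\overline p_i\ge\sum_{j:\,j\sim i}y_{ij}(W_{ii}-W_{jj}),\qquad i\in\mathcal N^+.$$
As $L^{-1}\ge0$ entrywise, this gives $W_{ii}\le V_+^2$; a linear voltage bound of this kind is used in [2]. Hence $V_-\le V_i\le V_+$ for all $i$, and a feasible SDP attains its minimum.

Fix an optimal solution. Then $p_0=P_0(W)$, and $W$ minimizes $P_0$ when the other injections are held fixed. This problem separates over the components of the graph with bus $0$ deleted, because the blocks of $X$ between components appear in no $P_i$ and may be set to zero. It suffices to show that each diagonal block of $X$ vanishes and that the constraints are tight. Restricting to a component leaves each $R_k$ unchanged and does not increase $Y$. So assume that $\mathcal N^+$ is connected.

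*Step 1: multipliers.* Let $\mathcal W$ be the convex set defined by $W'\succeq0$, $W'_{00}=V_0^2$ and $W'_{0i}\ge V_0\underline V_i$. No $W'\in\mathcal W$ has $P_i(W')<p_i$ for all $i\in\mathcal N$. By separation, there is a nonzero $\lambda\ge0$ with $\sum_i\lambda_iP_i\ge\sum_i\lambda_ip_i$ on $\mathcal W$. Thus $\lambda_i(p_i-P_i(W))=0$ for all $i$, and $(V,X)$ minimizes
$$\sum_i\lambda_iP_i=\tfrac12V^THV+\sum_i\lambda_ia_iV_i+\tfrac12\operatorname{tr}(HX).$$
Here $H_{ij}=-y_{ij}(\lambda_i+\lambda_j)$ for $i\sim j$, $H_{ii}=2\lambda_i(z_i+\sum_jy_{ij})$, and the other entries are zero. Scaling $X$ and raising $V_i$ show that
$$\operatorname{tr}(HX)=0,\qquad(HV)_i\ge-\lambda_ia_i\quad(i\in\mathcal N^+).\tag{4}$$
If $\lambda_i=0$ for some $i\in\mathcal N^+$, then (4) forces $\lambda_j=0$ for all $j\sim i$, and eventually $\lambda=0$. So $\lambda_i>0$ on $\mathcal N^+$, and all the constraints are tight. It remains to prove $x^THx>0$ for nonzero $x$ with $x_0=0$, since (4) then gives $X=0$.

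*Step 2: change of variables.* Write $x_i=V_i\xi_i$, and define
$$w_i=\lambda_iV_i^2,\qquad\tilde y_{ij}=\frac{y_{ij}}{V_iV_j},\qquad q_i=\frac{a_i+2z_iV_i}{V_i^3}.$$
Sums over $i\sim j$ count each line once. By (4),
$$x^THx=D+\sum_iV_i(HV)_i\xi_i^2\ \ge\ D-T,$$
where
$$D=\sum_{i\sim j}\tilde y_{ij}(w_iV_j^2+w_jV_i^2)(\xi_i-\xi_j)^2>0,\qquad T=\sum_iq_iV_i^2w_i\xi_i^2.$$

Let $(\mathcal Lu)_i=\sum_{j:\,j\sim i}\tilde y_{ij}(u_i-u_j)+q_iu_i$. Since $V_i^2/V_j\ge2V_i-V_j$,
$$V_i(\mathcal Lw)_i\ge(HV)_i+\lambda_ia_i\ge0,\qquad i\in\mathcal N^+.\tag{5}$$
For $u\ge0$, define
$$\mathcal Q(u)=\sum_{i\sim j}\tilde y_{ij}(u_i+u_j)(\xi_i-\xi_j)^2+\sum_iq_iu_i\xi_i^2.$$
This is monotone and linear in $u$, and $\mathcal Q(w)\le(D+T)/V_-^2$.

*Step 3: a pointwise bound.* Fix $k\in\mathcal N^+$. Let $u$ solve $\mathcal Lu=e_k$ on $\mathcal N^+$ with $u_0=0$. Then $u>0$ on $\mathcal N^+$ and $\sum_iq_iu_i\le1$. Also $u_k\le V_+^2R_k$, because $\tilde y\ge y/V_+^2$. By (5) and the maximum principle on $\mathcal N^+\setminus\{k\}$, we have $u\le(u_k/w_k)w$.

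Pairing $\mathcal Lu=e_k$ with $\xi$ gives
$$\xi_k=\sum_{i\sim j}\tilde y_{ij}(u_i-u_j)(\xi_i-\xi_j)+\sum_iq_iu_i\xi_i.$$
By Cauchy–Schwarz, $\xi_k^2\le(S+1)\mathcal Q(u)$, where
$$S=\sum_{i\sim j}\tilde y_{ij}\frac{(u_i-u_j)^2}{u_i+u_j}.$$
Hence
$$w_k\xi_k^2\le(S+1)\,u_k\,\mathcal Q(w)\le(S+1)\,r^2R_k(D+T).\tag{6}$$

To bound $S$, put $s=V_-^2/(4Y)$ and pair $\mathcal Lu=e_k$ with $\ln(1+u/s)$. The logarithmic mean is at most the arithmetic mean, so
$$\ln(1+u_k/s)\ \ge\ 2\sum_{i\sim j}\tilde y_{ij}\frac{(u_i-u_j)^2}{u_i+u_j+2s}\ \ge\ 2S-4s\sum_{i\sim j}\tilde y_{ij}\ \ge\ 2S-1.$$
Therefore $2(S+1)\le3+\ln(1+4r^2R_kY)$.

Finally, multiply (6) by $q_kV_k^2\le(a_k+2z_kV_-)/V_-$ and sum over $k$. This gives $T\le\frac\rho2(D+T)$. Since $\rho<1$ and $D>0$, it follows that $T<D$, so $x^THx>0$. ∎

### G. Proof of Proposition 2

Let $\alpha=6/(M+3)$. Take the path $0,1,\dots,2M$ with $V_0=1$ and prices $c_m=2^m$. Make its first half a ladder of strength $1-\alpha$ and its second half a ladder of strength $1$. Place the load $a_M=2\alpha/2^M$ at bus $M$. Then
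$$R_M=\frac{2^M-1}{2(1-\alpha)},\qquad a_MR_M\le\frac6{M-3},\qquad Y\le4.$$

Let $\underline V_{2M}=1$, and let the other voltage lower bounds be $1-1/M$. The flat profile $V\equiv1$ has injection $a_M$ at bus $M$ and zero elsewhere. Let the injection intervals be centered at these values and short enough that $V_+^2\le1+2a_MR_M+1/M$. Then $V_+\le2$. As $M\to\infty$, both $r$ and $V_-$ tend to $1$, so $\limsup\rho\le6\ln2$.

At a feasible point of OPF, write $x=V_M-1\le1$ and $e=V_{2M}-1\ge0$. By (1) and Cauchy–Schwarz, the cost is at least
$$2\alpha+2e+e^2-\alpha x^2+\frac3M\big[(1-\alpha)x^2+(x-e)^2\big].$$
Since $3(2-\alpha)/M=\alpha$, the terms in $x^2$ cancel. The cost is thus at least $2\alpha+2e-6xe/M\ge2\alpha$.

Equality holds when $e=0$ and the voltages are equally spaced on each half, and such points are feasible for all small $|x|$. So OPF has two distinct optimal solutions $V$ and $V'$. If SDP were exact, it would have the same optimal value as OPF. Then $(VV^T+V'V'^T)/2$, with the averaged injections, would be an optimal solution of rank two, a contradiction. ∎
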